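# A SHORT PROOF OF THE WELL-POSEDNESS CRITERION FOR QUADRATIC MINIMIZATION ON A POLYHEDRON

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaćimović, Krnić and Potapov showed that minimization of $\|Au-f\|^2$ on a nonempty polyhedron in a Hilbert space is well-posed in the sense of Tikhonov exactly when the bounded linear operator $A$ has closed range. We give a short proof that uses neither Hoffman's lemma nor any other theorem on linear inequalities. One linear correction of a minimizing subsequence yields both the existence of solutions and convergence to the solution set.

*AMS Subject Classification:* Primary 49K40; Secondary 49J27, 90C20

*Key Words:* least squares, polyhedron, closed range, Tikhonov well-posedness

**1.** This note concerns the problem

$$J(u)=\|Au-f\|^2\to\inf,\quad u\in U, \tag{1}$$

on the polyhedron

$$U=\{u\in H:\ \langle c_i,u\rangle\le\beta_i,\ i=1,\dots,m\}. \tag{2}$$

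The data are a bounded linear operator $A:H\to F$ between real Hilbert spaces, vectors $f\in F$ and $c_i\in H$, and real numbers $\beta_i$. Throughout, $U$ is nonempty, as is tacitly assumed in [**1**].

Our aim is a simpler proof of the well-posedness criterion of Jaćimović, Krnić and Potapov [**1**, Theorem 4], which is Theorem 2 below. Their existence criterion [**1**, Theorem 3] is a by-product. Their separate results on ellipsoids are not treated here.

The sufficiency proof in [**1**] takes the existence of a solution from [**2**], reduces the convergence question to a finite-dimensional system of inequalities, and applies Hoffman's lemma [**3**]. The reduction can be skipped by quoting the Banach space version of that lemma ([**4**]; see also [**5**]), but this only moves the work into a stronger, quantitative theorem. Existence still needs its own argument, for instance through generators of polyhedra [**6**] and the closedness of finitely generated cones (see [**7**] for a short proof).

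None of these results is used below. Along a suitable subsequence of a minimizing sequence, each $\langle c_i,u_n\rangle$ either converges or tends to $-\infty$. Constraints of the first kind can be replaced by equations, and those of the second kind can be ignored, so only a linear equation remains. Disregarding constraints whose slack tends to infinity is a familiar device in existence proofs for quadratic programs; compare [**8**], [**9**]. Here it also gives convergence. For necessity we keep the idea of [**1**] of perturbing a solution without changing the values of the constraints. Choosing the perturbations in a suitable subspace from the start removes the weak convergence argument and the Gram system used there.

We write $R(A)$ and $\operatorname{Ker}A$ for the range and the kernel of $A$, and $d(u,M)$ for the distance from a point $u$ to a set $M$. An operator with closed range is called *normally solvable*. Put

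$$J_*=\inf_{u\in U}J(u)\ge 0,\qquad U_*=\{u\in U:\ J(u)=J_*\}.$$

A sequence $(u_n)$ is *minimizing* if $u_n\in U$ and $J(u_n)\to J_*$. Two textbook facts about Hilbert spaces will be needed.

(a) A bounded linear operator $T$ with closed range has a bounded linear right inverse $T^+$ defined on $R(T)$. This is Banach's inverse operator theorem for the restriction of $T$ to $(\operatorname{Ker}T)^\perp$.

(b) The sum of a closed subspace and a finite-dimensional subspace is closed.

As in the usual proof of the projection theorem, the parallelogram identity and the convexity of $U$ give, for $u,v\in U$,

$$\|Au-Av\|^2=2J(u)+2J(v)-4J\Big(\frac{u+v}{2}\Big)\le 2J(u)+2J(v)-4J_*. \tag{3}$$

The first lemma is standard; we include its proof.

LEMMA 1. *If $A$ is normally solvable and $C:H\to\mathbb R^k$ is bounded and linear, then the operator $T:H\to F\times\mathbb R^k$, $Tu=(Au,Cu)$, is normally solvable.*

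*Proof.* For $y\in R(A)$, the solutions of $Au=y$ form the set $A^+y+\operatorname{Ker}A$. Hence

$$R(T)=\{(y,\xi)\in R(A)\times\mathbb R^k:\ \xi-CA^+y\in C(\operatorname{Ker}A)\}.$$

This set is closed, because $R(A)$ is closed, $CA^+$ is continuous, and $C(\operatorname{Ker}A)$ is a subspace of $\mathbb R^k$. □

The next lemma is the main step.

LEMMA 2. *If $A$ is normally solvable, then $U_*\ne\emptyset$, and every minimizing sequence of the problem (1), (2) has a subsequence whose distance to $U_*$ tends to zero.*

*Proof.* Let $(u_n)$ be a minimizing sequence; one exists since $U\neq\emptyset$. By (3), $(Au_n)$ is a Cauchy sequence. Its limit $y$ satisfies $\|y-f\|^2=J_*$. Pass to a subsequence along which

$$\langle c_i,u_n\rangle\to\gamma_i\in[-\infty,\beta_i],\qquad i=1,\dots,m.$$

Let $I=\{i:\gamma_i>-\infty\}$ and set

$$Tu=\big(Au,\ (\langle c_i,u\rangle)_{i\in I}\big),\qquad z=\big(y,\ (\gamma_i)_{i\in I}\big),$$

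with $T=A$ and $z=y$ if $I$ is empty. Then $Tu_n\to z$. By Lemma 1, $R(T)$ is closed and so contains $z$. Using (a), define

$$v_n=u_n+T^+(z-Tu_n).$$

We have $v_n-u_n\to0$ and $Tv_n=z$. The latter equality gives

$$J(v_n)=J_*,\qquad \langle c_i,v_n\rangle=\gamma_i\le\beta_i\quad(i\in I).$$

For each of the finitely many $i\notin I$,

$$\langle c_i,v_n\rangle=\langle c_i,u_n\rangle+\langle c_i,v_n-u_n\rangle\to-\infty.$$

Thus $v_n\in U_*$ for all large $n$. In particular, $U_*\neq\emptyset$ and $d(u_n,U_*)\to0$. □

For the converse implications, let $L$ be the linear span of $c_1,\dots,c_m$, and put

$$N=(\operatorname{Ker}A+L)^\perp.$$

By (b), $H=N\oplus(\operatorname{Ker}A+L)$. Since also $N\perp c_i$ for every $i$, we obtain

$$R(A)=AN+AL,\qquad U+N=U. \tag{4}$$

The existence criterion now follows. It is not needed for Theorem 2, and its necessity part is essentially the argument of [**1**].

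THEOREM 1. [**1**] *Let $U\ne\emptyset$. The problem (1), (2) is solvable for all $f\in F$ exactly when $A$ is normally solvable.*

*Proof.* Lemma 2 gives sufficiency. Conversely, assume solvability for all $f$, and take $u_0\in U$ and $g\in\overline{AN}$. For $f=Au_0+g$ we have $J_*=0$, because $u_0+N\subseteq U$. The infimum is attained, so $g\in R(A)$. Hence (4) gives $R(A)=\overline{AN}+AL$, which is closed by (b). □

**2.** We turn to well-posedness, understood as in [**1**]. Uniqueness of the solution is not required.

*Definition.* The problem (1), (2) is *well-posed in the sense of Tikhonov* if $J_*$ is finite, $U_*$ is nonempty, and $d(u_n,U_*)\to0$ for every minimizing sequence $(u_n)$.

THEOREM 2. [**1**] *Let $U\neq\emptyset$ and fix any $f\in F$. Normal solvability of $A$ is necessary and sufficient for the problem (1), (2) to be well-posed in the sense of Tikhonov.*

*Proof.* Suppose that $A$ is normally solvable. We have $0\le J_*<\infty$, and $U_*\ne\emptyset$ by Lemma 2. If $d(u_n,U_*)\not\to0$ for some minimizing sequence, then a subsequence would stay at distance at least some $\varepsilon>0$ from $U_*$. That subsequence is itself minimizing, which contradicts Lemma 2.

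Now suppose that the problem is well-posed, and fix $u_*\in U_*$. By (3), $U_*\subseteq u_*+\operatorname{Ker}A$. For every $h\in N$, relation (4) and the orthogonality $h\perp\operatorname{Ker}A$ therefore give

$$u_*+h\in U,\qquad d(u_*+h,U_*)\ge d(h,\operatorname{Ker}A)=\|h\|.$$

If there were unit vectors $h_n\in N$ with $Ah_n\to0$, then $(u_*+h_n)$ would be a minimizing sequence at distance at least $1$ from $U_*$. Hence there is $\mu>0$ such that $\|Ah\|\ge\mu\|h\|$ for all $h\in N$. Since $N$ is complete, $AN$ is closed. By (4) and (b), so is $R(A)=AN+AL$. □
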